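\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prod}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\APs}{\mathbf{\Pi}}
\newcommand{\cq}{\mathfrak{q}}
\newcommand{\cs}{\mathfrak{s}}
\newcommand{\sync}{\mathit{sync}}
\newcommand{\nosync}{\mathit{nosync}}
\newcommand{\init}{\mathit{init}}
\newcommand{\Vmax}{V_{\max}}

\title{A Short Proof for Receding Horizon Planning under Local LTL Specifications, with Corrected Replanning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

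\begin{document}
\maketitle

\begin{abstract}
We revisit the receding horizon algorithm of Tumova and Dimarogonas for agents with individual, mutually dependent linear temporal logic tasks. Its two correctness theorems, for stepwise and for event-triggered synchronization, state that all tasks are met if two progress assumptions hold in every iteration. We show that both statements are false for the algorithm as printed, already for one agent. We then amend three replanning rules and prove both statements for the amended algorithm by one short argument. The agent model, the deadlock-free task automata, the dynamic dependency classes, the finite horizon constructions and the two assumptions are those of the original paper, and the assumptions are needed only for the class of the agent with the highest priority. The proof measures progress in the automaton of that agent, and so avoids mapping one product system into the next.
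\end{abstract}

\noindent\emph{Key words:} Temporal logic, B\"uchi automata, multi-agent planning, receding horizon, synchronization.

\section{Introduction}

Robots that share a workspace often have separate long-term tasks which they cannot complete alone. One robot may have to deliver a load repeatedly, for instance, and need a second robot to lift it. If the tasks are given in Linear Temporal Logic (LTL), plans can be found in a product of all robot models and task automata, but this product grows exponentially with the team. Tumova and Dimarogonas~\cite{TD16} proposed to plan only up to a finite horizon, separately for each group of agents that interact within it, and to rotate priorities among the agents. Their main result \cite[Thms.~1 and~2]{TD16} is that, under two progress assumptions, this satisfies every task, whether the agents synchronize after each step or only upon certain events.

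The goal of this paper is a simpler proof of that result. It cannot be proved literally: under the printed rules, an agent whose automaton is in an accepting state can collect credit for doing nothing, forever (Prop.~\ref{prop:counter}). We therefore amend three replanning rules, so that the algorithm has properties on which the original proofs already rely. Our contribution is a proof that the amended algorithm has the full conclusion of both theorems, for any number of agents, any horizons and any action durations, provided that the same two assumptions hold along its execution (Thm.~\ref{thm:main}).

The proofs in~\cite{TD16} use two lemmas on the correspondence of runs and a separate induction for each synchronization mode. Each induction carries a goal state or a path from one product system to the next, while the dependency classes change. Two observations remove this work. First, if a plan is viewed as a table, an agent that runs ahead of the others changes no label in the table. The two modes thus become one. Second, as long as the agent with the highest priority stays away from its accepting states, the value of its current state is determined by a distance in its own automaton, whatever its class is. The rest is the fact that values cannot increase forever.

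The closest earlier work, besides~\cite{TD16}, is the conference paper~\cite{TD14}, which treats the stepwise case with a similar progress argument. It requires each plan to contain a service of its first agent; our first amendment restores this requirement. Padding the plans of fast agents with self-loops is taken from the proof of \cite[Lemma~6]{TD16}. The distance to acceptance was used as an energy function for a single agent in~\cite{DBC10,DLB12}, and our argument follows the terminal constraint reasoning of~\cite{DLB12}. Letting the longest-waiting agent lead is a standard route to fairness, used for local LTL tasks in~\cite{GTD14}. That replanning can postpone a goal indefinitely is also known; see~\cite{BNAM26,K26} for recent discussions concerning reachability goals. We are not aware of an earlier correction or shorter proof of the theorems of~\cite{TD16}.

Sec.~\ref{sec:prelims} introduces notation and Sec.~\ref{sec:pf} states the problem. Sec.~\ref{sec:solution} recalls the constructions of~\cite{TD16} and gives the amended algorithm. The proof is in Sec.~\ref{sec:analysis}, the counterexample in Sec.~\ref{sec:example}, and a summary in Sec.~\ref{sec:summary}. No lemma of~\cite{TD16} is used.

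\section{Preliminaries}
\label{sec:prelims}

A \emph{transition system} $\T=(S,s_{\init},A,T)$ has finite sets $S$ of states and $A$ of actions, and a partial transition function $T$ from $S\times A$ to $S$. A \emph{trace} is an infinite sequence $s_1\alpha_1s_2\alpha_2\ldots$ with $s_1=s_{\init}$ and $T(s_c,\alpha_c)=s_{c+1}$ for all $c$. A \emph{trace fragment} is a finite piece of a trace, from a state to a state.

A \emph{B\"uchi automaton} (BA) $\B=(Q,q_{\init},\Sigma,\delta,F)$ has a finite state set $Q$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and accepting states $F\subseteq Q$. It accepts an infinite word if some run over the word from $q_{\init}$ visits $F$ infinitely often. It is \emph{deadlock-free} if every state has a successor under every letter. Every LTL formula has an equivalent deadlock-free BA~\cite{BK08}. Lengths of paths and distances count transitions, and pairs of integers are ordered lexicographically.

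\section{Problem Formulation and Approach}
\label{sec:pf}

We use the model of \cite[Sec.~3]{TD16}, with agents $\N=\{1,\ldots,N\}$.

\medskip\noindent\textbf{Actions and Services.}
Agent $i$ has a transition system $\T_i$ and a finite set $\Pi_i$ of \emph{services}. The sets $\Pi_i$ are disjoint. Each action of $i$ is either \emph{silent}, with label $\{\varepsilon_i\}$, or \emph{non-silent}, with a possibly empty subset of $\Pi_i$ as its label. Every state has a silent self-loop. Each execution of an action takes an arbitrary finite time, and its services are provided at the instant when it starts.

\medskip\noindent\textbf{Synchronization and Behaviors.}
Before each action, an agent sends $\sync$ or $\nosync$. After $\nosync$ it proceeds at once. After $\sync$ it waits until all agents have sent $\sync$, and then all start their next actions together. A \emph{behavior} consists of a trace, a sequence of such requests, and their timing. Behaviors are \emph{compatible} if each $\sync$ request is matched by a $\sync$ request of every agent, such that the ensuing actions start simultaneously and at least one agent does not wait.

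\medskip\noindent\textbf{Specifications.}
The task of agent $i$ is a deadlock-free BA $\B_i=(Q_i,q_{\init,i},2^{\APs_i},\delta_i,F_i)$, where $\APs_i=\bigcup_{j\in D_i}\Pi_j$ and $i\in D_i\subseteq\N$. The \emph{local word} of $i$ has one letter for each non-silent action of $i$, namely the set of services in $\APs_i$ provided by all agents at that instant. (Zero durations can give several actions of one agent the same time stamp, a case that~\cite{TD16} leaves ambiguous. We then count the action released by the same synchronization.)

\begin{problem}
\label{prob:main}
Find a trace and a sequence of requests for each agent such that, for all action durations, the behaviors are compatible and the local word of every agent $i$ is infinite and accepted by $\B_i$.
\end{problem}

The solution works in \emph{rounds}, each opened by a synchronization of all agents. We will show that the automata follow the local words, and then that no agent can keep the highest priority forever without reaching an accepting state.

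\section{Problem Solution}
\label{sec:solution}

Each round starts from current states $\cs_i$ of $\T_i$ and $\cq_i$ of $\B_i$, a linear priority order $\prec$ on $\N$, and horizons $h,H\geq1$. The first agent in $\prec$ is called the \emph{leader}.

\subsection{Finite Horizon Planning}

This subsection restates \cite[Defs.~4--10, Assumps.~1 and~2]{TD16}.

\medskip\noindent\textbf{Dependency Partitioning.}
Agent $j$ \emph{participates} in $q\in Q_i$ if $j=i$, or if some transition $(q,\sigma,q')\in\delta_i$ ceases to be one when only the services of $j$ in $\sigma$ are changed. The \emph{classes} form the finest partition of $\N$ in which the class of each $i$ contains all agents that participate in a state reachable from $\cq_i$ in at most $h$ transitions.

\medskip\noindent\textbf{Intersection Automaton.}
Consider a class $i_1\prec\cdots\prec i_n$. A state is a tuple $(q_{i_1},\ldots,q_{i_n},k)$ with a counter $k\geq1$, and the initial state is $(\cq_{i_1},\ldots,\cq_{i_n},1)$. A letter $\sigma$ is a union of one label for each agent $j$ of the class, either $\{\varepsilon_j\}$ or any subset of $\Pi_j$. Component $j$ stays unchanged if $\varepsilon_j\in\sigma$ (see \cite[Sec.~4.3.1]{TD16}), and otherwise takes a transition of $\B_j$ under $\sigma\cap\APs_j$.

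Call a state \emph{marked} if $q_{i_\kappa}\in F_{i_\kappa}$, where $\kappa\in\{1,\ldots,n\}$ and $\kappa\equiv k\pmod n$. The counter increases by one on transitions out of marked states and is unchanged on all others. The automaton $\A^h$ consists of the states and transitions on paths of length at most $h$ from the initial state, and $F_\A$ is the set of its marked states other than the initial one. States that cannot reach $F_\A$ are deleted. The \emph{value} of a remaining state $p$ with counter $k$ is
\[
V(p)=\bigl(k,-\mathrm{dist}(p,F_\A)\bigr)\in\{1,\ldots,h+1\}\times\{0,-1,-2,\ldots\}.
\]
Note that this set contains no infinite strictly increasing sequence.

\medskip\noindent\textbf{Product System.}
In the product of $\A^h$ with the systems $\T_j$ of the class, a transition consists of one action of each agent and a transition of $\A^h$ under the union of their labels. The system $\Prod^H$ consists of the states and transitions on paths of length at most $H$ from the current state, which is its initial state. A state of $\Prod^H$ has the value of its $\A^h$-component, and a path has the value of its last state.

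\begin{assumption}
\label{as:1}
The set $F_\A$ is nonempty.
\end{assumption}

\begin{assumption}
\label{as:2}
Some path in $\Prod^H$ from the initial state contains a non-silent action of $i_1$ and has a greater value than the initial state.
\end{assumption}

\subsection{Infinite Horizon Replanning}
\label{sec:replanning}

The printed rules \cite[Algs.~1--3]{TD16} are as follows. Each class finds a shortest path to a state of maximal value. It adopts the path if that value exceeds a stored record $\Vmax$, which it then updates, and otherwise keeps its old plan. After the execution, every agent with $\cq_i\in F_i$ moves to the end of $\prec$ and resets $\Vmax$ to $(0,0)$. We make three amendments.

\begin{itemize}
\item[(A1)] The \emph{proposal} of a class is a shortest path of maximal value among the paths from the initial state of $\Prod^H$ that contain a non-silent action of $i_1$.
\item[(A2)] An agent moves to the end of $\prec$ only when it \emph{scores}, that is, when it executes a non-silent action that takes its automaton to an accepting state.
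\item[(A3)] The record $\Vmax$ belongs to the plan of the leader and is reset only when the leader scores. That plan is given up only when it is used up or a proposal of the leader's class beats the record.
\end{itemize}

The proof of \cite[Lemma~4]{TD16} asserts that a non-silent action is executed on the way to acceptance, and that a goal is exchanged only for a better one. The amendments are there to make this true. Under Assump.~\ref{as:2}, the proposal exists and has a greater value than the initial state.

The pseudocode of~\cite{TD16} does not say how old plans are kept when the classes change or the agents advance unequally. We make this precise by storing plans as tables.

\begin{definition}[Plan]
A \emph{plan} for a \emph{team} $C\subseteq\N$ is a table with $m\geq1$ columns and a row for each $j\in C$. Row $j$ is a trace fragment from $\cs_j$ with actions $\alpha_{j,1},\ldots,\alpha_{j,m}$, annotated with states $\cq_j=q_{j,1},\ldots,q_{j,m+1}$ of $\B_j$. With $\sigma_c$ the union of the labels in column $c$, we require:
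\begin{itemize}
\item[(P1)] $q_{j,c+1}=q_{j,c}$ if $\alpha_{j,c}$ is silent, and $(q_{j,c},\sigma_c\cap\APs_j,q_{j,c+1})\in\delta_j$ otherwise;
\item[(P2)] every agent that participates in some $q_{j,c}$ belongs to $C$.
\end{itemize}
\end{definition}

Every proposal is a plan for its class. Indeed, (P1) holds by construction, and (P2) holds because the $j$-component of any state of $\A^h$ is within $h$ transitions of $\cq_j$. A class \emph{adopts} its proposal by removing the rows of its agents from the stored plans, discarding any remainder that is empty or violates (P2), and storing the proposal.

\begin{algo}
\label{alg}
Start in the initial states, with any order $\prec$, no stored plan and $\Vmax=(0,0)$. Repeat the following round.
\begin{enumerate}
\item All agents send $\sync$. The classes and their proposals are computed.
\item If the leader has no row, or the proposal of its class has a value above $\Vmax$, this class adopts its proposal and $\Vmax$ is set to that value.
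\item Each other class that has a proposal decides by any rule whether to adopt it, except that it must not cause the leader's row to be discarded.
\item Each agent executes the first action of its row and updates $\cs_j,\cq_j$ accordingly. An agent without a row executes a silent self-loop. In the \emph{stepwise} mode it stops here. In the \emph{event-triggered} mode it continues along its row, sending $\nosync$ before each further action, until the row ends, the next action is non-silent, $\cq_j\in F_j$, or a new $\sync$ request has arrived.
\item In each plan, the columns executed by the whole team are deleted, and every other executed action is replaced by a silent self-loop at its agent's current state. A plan with no column left is dropped.
\item The agents that scored move to the end of $\prec$. If the leader scored, $\Vmax:=(0,0)$.
\end{enumerate}
\end{algo}

As in~\cite{TD16}, computation is taken to be instantaneous. Step~3 allows, in particular, the original test against a record, applied class by class.

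\section{Solution Analysis and Discussion}
\label{sec:analysis}

\begin{lemma}
\label{lem:local}
Let $C$ contain all agents that participate in $q\in Q_j$. Then whether $(q,\sigma,q')\in\delta_j$ depends only on $q'$ and on the services in $\sigma$ that belong to agents of $C$.
\end{lemma}

\begin{proof}
Change the services of the other agents one agent at a time. By the definition of participation, no such change destroys a transition.
\end{proof}

\begin{lemma}
\label{lem:run}
In either mode and for all durations, the behaviors produced by Alg.~\ref{alg} are compatible. For each agent $i$, the state $q_{\init,i}$ followed by the values of $\cq_i$ after its non-silent actions is a run of $\B_i$ over its local word.
\end{lemma}

\begin{proof}
The stored tables are plans with disjoint teams at the start of every execution step. Adoption preserves this by Lemma~\ref{lem:local}. Step~5 preserves it too: the first column is always deleted, and all actions executed beyond it are silent. Replacing those by self-loops therefore changes no label and no automaton state, and makes each row start at the current states.

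Every agent executes finitely many actions and sends exactly one $\sync$ per round. So all agents start the first actions of a round at the moment when the last of these requests is sent, which gives compatibility. Only first actions can be non-silent. If that of $i$ is, the letter added to its local word agrees with $\sigma_1\cap\APs_i$ on the services of its team. By (P1), (P2) and Lemma~\ref{lem:local}, the update of $\cq_i$ is a transition under this letter. Silent actions leave $\cq_i$ unchanged.
\end{proof}

The rounds are determined by the request sequences. Hence the local words stay the same if the resulting traces and requests are replayed with other durations, and the behaviors remain compatible, as Prob.~\ref{prob:main} demands.

Let $d_i(q)$ be the distance from $q$ to $F_i$ in $\B_i$. It does not depend on the round, the class or the horizons.

\begin{lemma}
\label{lem:value}
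Let $i$ be the first agent of a class that satisfies Assump.~\ref{as:1}, and let $\cq_i\notin F_i$.
\begin{itemize}
\item[(i)] If the $i$-component of a path from the initial state of $\A^h$ avoids $F_i$ and ends at $q$, then the last state of the path has value at most $(1,-d_i(q))$.
\item[(ii)] The initial state has value exactly $(1,-d_i(\cq_i))$.
\end{itemize}
\end{lemma}

\begin{proof}
A state with counter $1$ is marked if and only if its $i$-component is in $F_i$, and the counter stays $1$ until a marked state is left. So a path from a state with counter $1$ cannot reach $F_\A$ before its $i$-component has reached $F_i$. This proves (i) and the upper bound in (ii). With Assump.~\ref{as:1}, it also gives $d_i(\cq_i)\leq h$.

For the lower bound, take a shortest path from $\cq_i$ to $F_i$ in $\B_i$. Its states are within $h$ transitions of $\cq_i$, so by Lemma~\ref{lem:local} we may delete from its letters all services of agents outside the class. Read the resulting letters in $\A^h$, with no agent silent. The other components can follow, since their automata are deadlock-free. This path has length $d_i(\cq_i)$ and ends in $F_\A$.
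\end{proof}

\begin{theorem}
\label{thm:main}
Run Alg.~\ref{alg} in either the stepwise or the event-triggered mode. If Assumps.~\ref{as:1} and~\ref{as:2} hold for the leader's class in every round, then the resulting traces and request sequences solve Prob.~\ref{prob:main}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:run}, it suffices to show that every agent scores infinitely often, since its local word is then infinite and its run accepting. Suppose not. Eventually the agents that score finitely often have stopped scoring, and all other agents have moved behind them. From then on the leader is a fixed agent $i$ that never scores, and $\Vmax$ is never reset. We consider only these rounds.

Each round deletes a column of the leader's plan, so its class adopts infinitely many proposals $\varrho_1,\varrho_2,\ldots$, with values $v_1,v_2,\ldots$. By steps~2 and~3, for every $m$ either $v_{m+1}>v_m$, or $i$ executes its row of $\varrho_m$ to the end. Values cannot increase forever, so $v_{m+1}\leq v_m$ for infinitely many $m$. Take two such indices $l<m$.

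By (A1), agent $i$ executes a non-silent action in $\varrho_l$. As it never scores, $\cq_i\notin F_i$ from that action on. Thus its row of $\varrho_m$, which it executes completely, avoids $F_i$. Let $q$ be the last automaton state of this row. Then $\varrho_{m+1}$ is computed with $\cq_i=q$, from some initial state $p$. Lemma~\ref{lem:value}(i) for $\varrho_m$, and Lemma~\ref{lem:value}(ii) and Assump.~\ref{as:2} for $\varrho_{m+1}$, give
\[
v_m\;\leq\;(1,-d_i(q))\;=\;V(p)\;<\;v_{m+1},
\]
contrary to the choice of $m$.
\end{proof}

The two modes give \cite[Thms.~1 and~2]{TD16}, respectively, for the amended rules. (The latter theorem cites the stepwise algorithm, evidently in place of the event-triggered one.) Like those statements, Thm.~\ref{thm:main} is conditional on the two assumptions. It says nothing about the backtracking that~\cite{TD16} suggests for the case when they fail.

\begin{remark}
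The proof does not use that proposals are shortest or of maximal value. Any path as in Assump.~\ref{as:2} will do. The horizons may also vary between rounds, if $h$ stays bounded and the classes are computed with its current value.
\end{remark}

\begin{remark}
The exception in step~3 matters only if a stored row has more than $h$ non-silent actions. Otherwise all agents that participate along the row of $j$ lie in the current class of $j$, so removing the rows of another class cannot violate (P2).
\end{remark}

\section{Example}
\label{sec:example}

We now show why the printed rules had to be changed.

\begin{proposition}
\label{prop:counter}
There is a solvable one-agent instance of Prob.~\ref{prob:main} on which, for all $h,H\geq2$ and in both modes, the printed algorithm of~\cite{TD16} executes only silent actions, although Assumps.~\ref{as:1} and~\ref{as:2} hold in every round.
\end{proposition}

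\begin{proof}
The agent has one state and three self-loops: a silent one $\varepsilon$, and actions $a$ and $b$ with labels $\{a\}$ and $\{b\}$. Its task is $\mathsf{GF}\,a\wedge\mathsf{GF}\,b$, which it can meet by alternating $a$ and $b$. The BA has states $f,x,y$, where $f$ is initial and is the only accepting state. From $f$ and from $x$, letters containing $a$ lead to $y$, and all other letters to $x$. From $y$, letters containing $b$ lead to $f$, and all other letters to $y$. This BA is deadlock-free and accepts exactly the models of the task.

Suppose that a round starts at $f$ with $\Vmax=(0,0)$, as the first one does. The path $(f,1)\xrightarrow{a}(y,2)\xrightarrow{b}(f,2)$ ends in $F_\A$ and has value $(2,0)$, so both assumptions hold. Let $\mu=\min(h,H)$. No counter in $\Prod^H$ exceeds $\mu+1$. The maximal value is therefore $(\mu+1,0)$, attained only at $(f,\mu+1)$, which is reached by $\mu$ silent actions. A shortest path to this state must raise the counter in every step, so it stays at $f$. As the BA has no transition from $f$ to $f$, the path is silent.

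The agent adopts this path and executes $\varepsilon$. Its automaton is still at $f\in F$, so in either mode the round ends and $\Vmax$ is reset. The next round is identical.
\end{proof}

The agent sits in an accepting state in every round, as \cite[Lemmas~4 and~6]{TD16} claim, but its local word is empty. Hence \cite[Thms.~1 and~2]{TD16} fail as printed. The example has one class and never keeps an old plan, so it does not depend on how the gaps in the pseudocode are filled.

With $h=H=3$, the same instance shows that none of (A1), (A2) and the reset rule in (A3) can be left out of Alg.~\ref{alg}. Without (A1), every proposal is silent. With (A1), a possible proposal is
\[
(f,1)\xrightarrow{\varepsilon}(f,2)\xrightarrow{a}(y,3)\xrightarrow{b}(f,3)\xrightarrow{\varepsilon}(f,4).
\]
Each of its transitions leaves a state within two steps of the initial one, so it is a path in $\Prod^3$. It has the maximal value, and every shorter path to $(f,4)$ is silent. If $\Vmax$ is reset after every round, the agent can adopt this path again and again and never get beyond its first action. Such resets occur without (A2). They also occur if any scoring agent may reset $\Vmax$: add an independent second agent whose task is \emph{true} and which provides a service in every round.

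\section{Summary and Future Work}
\label{sec:summary}

The correctness theorems of~\cite{TD16} fail for the printed replanning rules and hold, under the original two assumptions, after three amendments. One argument covers both synchronization modes, because silent actions do not affect the labels of a plan and the progress of the leader can be measured in its own automaton. The assumptions concern the whole execution. It would be useful to have conditions that imply them and can be checked in advance without building the full product.

\end{document}
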